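# Sharp Bounds for Fluid Queues with Locally Gaussian Markov Input

Claude

*Autonomous unpublished manuscript*

## *Abstract*

Fendick derived the transient distribution of a queue whose net input is Gaussian and Markov with stationary increments. We study what that model implies when it is known to describe the input only over each window of length $\Delta$. Among all such inputs, Gaussian or not, the one that repeats its first window periodically maximizes the expectation of every increasing convex function of the queue length, at every time and from every initial content. This follows from a comparison inequality for maxima that requires no Gaussian assumption. With constant drift, the same input maximizes the expected loss from an initially full finite buffer. With negative drift and stationary increments, we find the high-level limit of the worst steady-state overflow probability, which is positive unless the windows are Brownian bridges. For Gaussian inputs with Brownian windows, non-positive drift, and an empty initial queue, we also find the best case.

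# 1 Introduction

A model for the net input to a queue is fitted over a limited range of time scales, but the queue responds to all of them. Fendick [1] showed that a real, continuous, zero-mean Gaussian Markov process that starts at zero and has stationary increments and smooth covariance must have covariance $s(\theta-\tau t)$ for $s\le t$. He called it a Gaussian Markov Stationary Increment (GMSI) process and derived the transient distribution of the queue that it drives. He also proposed it as a local model for inputs that are Markov only over short time scales. When $\tau>0$, the model can only be local, because its covariance cannot be continued past time $\theta/\tau$.

Suppose that the local model is exactly right, so that the increments over every window of length $\Delta$ form a GMSI process with known parameters. Theorem 3 of [1] then gives the distribution of the queue up to time $\Delta$. In this paper we ask what can be said after that time, and we construct inputs showing that our answers cannot be improved.

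## 1.1 Discussion of Results

The admissible inputs form a large class. They need not be Gaussian, and they are constrained only through a continuum of overlapping marginal distributions. Nevertheless, a single input is worst for all increasing convex costs, times, initial contents, and deterministic service schedules. It is obtained by sampling one window and repeating its increments forever (Theorem 2). For independent sources with different window lengths, the worst case repeats each source with its own period. For one source with constant drift, we give the extremal distribution at all multiples of $\Delta$.

These results rest on Theorem 1, which applies to any two integrable processes that agree in distribution over every window, provided that one of them has periodic increments. Its proof majorizes the maximum of a path by a sum of terms, each depending on one window, in such a way that nothing is lost on periodic paths.

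We then treat long-run behavior under constant drift. The periodic input maximizes the expected loss from an initially full finite buffer, and for Brownian windows the worst loss rate is a diagonal value of a heat kernel (Theorem 4). Overflow probabilities behave differently. With negative drift and windows that are not bridges, the worst steady-state probability of exceeding a high level tends to an explicit positive constant, which the periodic input does not reach (Theorem 5). If the mean drain over one window is two standard deviations, this constant is about $0.058$.

For Gaussian inputs with Brownian windows, non-positive drift, and an empty initial queue, the best case repeats one window with alternating signs (Theorem 3). At zero drift, the mean queue length for these inputs satisfies the sharp bounds

$$\frac{\pi^2}{8}\le\frac{EQ(t)}{EQ(\Delta)}\le\frac{t+\Delta}{2\Delta}\quad\text{for } t\ge2\Delta. \tag{1.1}$$

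We do not determine the best case for other inputs or the exact worst overflow probability at a fixed level. Our bounds take the initial content as given but do not condition on an input history.

## 1.2 Related Work

The GMSI model was developed further by Fendick [2] and arises as a limit in Fendick and Whitt [3]. In those papers it describes the input over the whole horizon. Hajek [4] studied the queue driven by a periodic Brownian bridge with drift. Our extremal input is his with a random drift added.

When only the marginal distributions of single increments are given, the worst case is classical. Perfectly dependent increments maximize the expectation of every supermodular function; see Lorentz [5], Tchen [6], and, for queues, Rolski [7]. Meilijson and Nádas [8] bounded a maximum of sums by a sum of positive parts, and our majorant reduces to one of that type when a window holds one increment. The supermodular inequality fails for longer windows, as we show in Section 3. Rüschendorf [9] and Embrechts and Puccetti [10] obtained bounds from overlapping marginals, and Doan, Li, and Natarajan [11] gave linear programming formulations. We have not found the explicit extremum of Theorem 1 in that literature. For stationary increments and an empty initial queue, the concavity theorem of Kella and Sverchkov [12] already yields a linear bound on the mean, but it does not give our comparison for general costs, initial contents, or schedules.

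Continuing a Gaussian process with stationary increments beyond an interval is a problem of Krein [13]. Our Gaussian lower bound applies the Sudakov–Fernique inequality in the form of Vitale [14]. The input attaining it consists of the increments of a process studied by Shepp and Slepian [15]. The upper bound in Theorem 5 adapts Garsia's [16] proof of the maximal ergodic lemma. Its constant has the same form as the asymptotic worst-case quantile bounds of Puccetti and Rüschendorf [17] for one-dimensional marginals.

# 2 Processes That Agree over Short Windows

For processes $X$ and $Y$ with integrable values, we write $X\preceq Y$ on an interval $I$ if

$$E\max_{1\le i\le r}\big(\varepsilon X(u_i)+h_i\big)\le E\max_{1\le i\le r}\big(\varepsilon Y(u_i)+h_i\big) \tag{2.1}$$

for $\varepsilon=\pm1$, all $r\ge1$, all $u_1,\dots,u_r\in I$, and all real $h_1,\dots,h_r$. Taking $r=1$ shows that $X$ and $Y$ then have the same mean function.

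We say that $X$ and $Y$ *agree over windows of length* $\Delta$ if, for every $u\ge0$, the processes $X(u+s)-X(u)$ and $Y(u+s)-Y(u)$ on $0\le s\le\Delta$ have the same finite-dimensional distributions.

*Theorem 1: Let $X$ and $Y$ be real processes on $[0,\infty)$ that start at zero and agree over windows of length $\Delta$. If $Y$ has integrable values and*

$$Y(t+\Delta)=Y(t)+Y(\Delta)\quad\text{for all } t\ge0, \tag{2.2}$$

*then $X\preceq Y$ on $[0,\infty)$.*

Proof of Theorem 1:

Each $X(t)$ is a finite sum of integrable increments. The hypotheses also hold for $-X$ and $-Y$, so we take $\varepsilon=1$.

Suppose that $0,u_1,\dots,u_r$ have $n$ distinct residues modulo $\Delta$. List all non-negative times with those residues as $0=t_0<t_1<\cdots$, so that $t_{k+n}=t_k+\Delta$. Choose $N\ge n$ with $t_N\ge\max_i u_i$. It suffices to prove (2.1) for the times $t_0,\dots,t_N$ and arbitrary real $h_0,\dots,h_N$. Unwanted times can then be removed by letting their $h_k$ decrease to $-\infty$ and using dominated convergence.

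Fix a vector $(s_0,\dots,s_N)$, and let $J\equiv N-n+1$. For $0\le j\le J$, put $m_{jk}\equiv\lfloor(k-j)/n\rfloor$, so that $k-nm_{jk}$ lies in the block $\{j,\dots,j+n-1\}$. Define

$$F_j(d)\equiv\max_{0\le k\le N}\big(s_{k-nm_{jk}}+m_{jk}\,d+h_k\big)\quad\text{and}\quad\psi_j\equiv\inf_{d\in\mathbb R}F_j(d). \tag{2.3}$$

In words, we continue the block periodically in both directions with a gain of $d$ per period, and we choose $d$ to make the resulting maximum as small as possible.

The terms with $m_{jk}=0$ do not involve $d$. Hence $\psi_j$ is finite, and

$$\psi_j\ge\max_{j\le k<j+n}(s_k+h_k). \tag{2.4}$$

The blocks cover $\{0,\dots,N\}$, so

$$\max_{0\le k\le N}(s_k+h_k)\le\max_{0\le j\le J}\psi_j\le\Gamma(s)\equiv\psi_0+\sum_{j=0}^{J-1}(\psi_{j+1}-\psi_j)^+. \tag{2.5}$$

We next show that equality holds in (2.5) when $s_{k+n}-s_k$ equals a constant $D$ for all $k$. Put $a_k\equiv s_k+h_k$, and let $\kappa$ maximize $a_k$. Then

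$$F_j(d)=\max_{0\le k\le N}\big(a_k+m_{jk}(d-D)\big)\quad\text{and}\quad F_j(D)=a_\kappa. \tag{2.6}$$

Let $j^*\equiv\min(\kappa,J)$. The block starting at $j^*$ contains $\kappa$, so $\psi_{j^*}=a_\kappa$ by (2.4) and (2.6).

If $j\le j^*$, then $m_{j\kappa}\ge0$, so $F_j(d)\ge F_j(D)$ for $d\ge D$. The infimum in (2.3) may therefore be restricted to $d\le D$. For such $d$, (2.6) is non-decreasing in $j$, because each $m_{jk}$ is non-increasing in $j$. Thus $\psi_0\le\dots\le\psi_{j^*}$.

If $j\ge j^*$, then $m_{j\kappa}\le0$, and the infimum may be restricted to $d\ge D$. For such $d$, (2.6) is non-increasing in $j$. Thus $\psi_{j^*}\ge\dots\ge\psi_J$. The sum in (2.5) now telescopes, and $\Gamma(s)=\psi_{j^*}=a_\kappa$.

Finally, $\psi_j$ is a Lipschitz function of $s_j,\dots,s_{j+n-1}$, and adding a constant to those arguments adds the same constant to $\psi_j$. Hence $\psi_{j+1}-\psi_j$ is a Lipschitz function of $s_{j+1}-s_j,\dots,s_{j+n}-s_j$. When $s_k=X(t_k)$, these are increments within the window $[t_j,t_j+\Delta]$. Since $s_0=0$, the term $\psi_0$ also depends on only one window. Each term of $\Gamma$ therefore has the same finite expectation for $X$ as for $Y$, and

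$$E\max_k\big(X(t_k)+h_k\big)\le E\,\Gamma\big(X(t_\cdot)\big)=E\,\Gamma\big(Y(t_\cdot)\big)=E\max_k\big(Y(t_k)+h_k\big).\qquad\blacksquare$$

Theorem 1 needs no regularity of sample paths. For example, it applies to any counting process that is Poisson with a fixed rate over each window, with $Y$ obtained by repeating one window of Poisson arrivals.

# 3 Two Examples

Fix $0<\Delta<\infty$, $\theta>0$, and $\tau\le\theta/\Delta$, and let

$$\sigma^2\equiv\Delta(\theta-\tau\Delta).$$

A $(\theta,\tau)$ GMSI process on $[0,\Delta]$ is a continuous, zero-mean Gaussian process with covariance $s(\theta-\tau t)$ for $s\le t$. Comparing covariances shows that it can be represented as

$$\sqrt\theta\,B^0(t)+\frac t\Delta\,\sigma G\quad\text{for }0\le t\le\Delta, \tag{3.1}$$

where $B^0$ is a Brownian bridge with covariance $s(1-t/\Delta)$ and $G$ is an independent standard normal variable. We write $\phi$ for the density of $G$ and $\Phi^c(x)\equiv P(G>x)$.

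We call a continuous process $X$ on $[0,\infty)$ with $X(0)=0$ *locally GMSI* if $\{X(u+s)-X(u):0\le s\le\Delta\}$ is a $(\theta,\tau)$ GMSI process for every $u\ge0$. Let $\mathcal L=\mathcal L(\theta,\tau,\Delta)$ denote the class of these processes. Over longer intervals, its members need not be Gaussian or have stationary increments.

Our first example repeats one window:

$$\overline X(t)\equiv\sqrt\theta\,B^0(t\bmod\Delta)+\frac t\Delta\,\sigma G\quad\text{for }t\ge0. \tag{3.2}$$

If $\sigma=0$, every member of $\mathcal L$ has period $\Delta$ and hence has the law of $\overline X$.

Our second example, for $\tau=0$, repeats one window with alternating signs. With $B$ a standard Brownian motion, let

$$\underline X(t)\equiv\sqrt\theta\,B(t)\ \text{ for } t\le\Delta,\qquad\underline X(t+\Delta)\equiv\underline X(\Delta)-\underline X(t)\ \text{ for } t\ge0. \tag{3.3}$$

Its sample paths have period $2\Delta$.

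*Proposition 1: The process $\overline X$ belongs to $\mathcal L$ and has stationary increments, and $X\preceq\overline X$ on $[0,\infty)$ for every $X\in\mathcal L$. If $\tau=0$, then $\underline X$ also belongs to $\mathcal L$ and has stationary increments, and $\underline X\preceq X$ on $[0,2\Delta]$ for every Gaussian $X\in\mathcal L$.*

Proof of Proposition 1: An increment of $\overline X$ over any interval of length $h$ has variance $\theta r(1-r/\Delta)+\sigma^2h^2/\Delta^2$, where $r=h\bmod\Delta$. Since $\overline X$ is zero-mean Gaussian, it has stationary increments and belongs to $\mathcal L$. It satisfies (2.2), so Theorem 1 applies.

An increment of $\underline X$ over an interval of length $h\le\Delta$ is a signed sum of non-overlapping increments of $\sqrt\theta B$ and has variance $\theta h$. By periodicity, the variance for general $h$ is $\theta$ times the distance from $h$ to $2\Delta\mathbb Z$. Thus $\underline X$ has stationary increments and belongs to $\mathcal L$.

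Now let $\tau=0$, $X\in\mathcal L$, and $\Delta<t-s\le2\Delta$. Split $[s,t]$ at $t-\Delta$ and $s+\Delta$. The middle increment shares a window with each of the other two and is therefore uncorrelated with both. Hence

$$E\big(X(t)-X(s)\big)^2\ge\theta\big(2\Delta-(t-s)\big)=E\big(\underline X(t)-\underline X(s)\big)^2.$$

For $t-s\le\Delta$, the two increment variances agree. The Sudakov–Fernique inequality states that Gaussian vectors with equal means and with $E(U_i-U_j)^2\le E(V_i-V_j)^2$ for all $i,j$ satisfy $E\max U_i\le E\max V_i$; see [14] or Theorem 2.2.3 of Adler and Taylor [18]. It gives the last assertion. ■

The maximum in (2.1) cannot be replaced by a general convex or supermodular function of the increments. To see this, let $\tau=0$, and let $\xi_1,\xi_2,\dots$ be the increments over consecutive intervals of length $\Delta/2$. For $\overline X$ we have $E(\xi_1+\xi_4)^2=\theta\Delta$. Repeating a Brownian window of length $3\Delta/2$ gives another member of $\mathcal L$, for which the value is $2\theta\Delta$.

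# 4 Closure Properties of the Ordering

Because the constants in (2.1) are arbitrary, the ordering is preserved under superposition and passes from net inputs to queues.

*Proposition 2: Let $X^{(1)},\dots,X^{(K)}$ be independent, let $Y^{(1)},\dots,Y^{(K)}$ be independent, and suppose that $X^{(i)}\preceq Y^{(i)}$ on $I$ for each $i$. For any constants $k_i$ and deterministic function $m$,*

$$m+\sum_{i=1}^Kk_iX^{(i)}\preceq m+\sum_{i=1}^Kk_iY^{(i)}\quad\text{on } I.$$

Proof of Proposition 2: Take the two families to be independent of each other, and replace $X^{(i)}$ by $Y^{(i)}$ one index at a time. At each step, condition on the other summands and absorb them and $m$ into the constants in (2.1). ■

For a continuous net input $Z$ with $Z(0)=0$ and an initial content $v\ge0$, the lost potential output and the queue length are

$$L(t)=\max_{0\le s\le t}\big(-v-Z(s)\big)^+\quad\text{and}\quad Q(t)=v+Z(t)+L(t); \tag{4.1}$$

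see Chapter 2 of Harrison [19].

*Proposition 3: Let $(Q,L)$ and $(\tilde Q,\tilde L)$ be given by (4.1) for net inputs $Z$ and $\tilde Z$ with the same $v$. If $Z\preceq\tilde Z$ on $[0,t]$, then for every non-decreasing convex $f$,*

$$Ef(Q(t))\le Ef(\tilde Q(t))\quad\text{and}\quad Ef(L(t))\le Ef(\tilde L(t)).$$

Proof of Proposition 3: For $a\ge0$,

$$\max(Q(t),a)=Z(t)+\max\Big\{v-Z(0),\ a-Z(t),\ \max_{s\le t}(-Z(s))\Big\},$$

$$\max(L(t),a)=\max\Big\{a-Z(0),\ \max_{s\le t}(-v-Z(s))\Big\}.$$

Apply (2.1) with $\varepsilon=-1$ on finite sets that increase to a dense subset of $[0,t]$. Monotone convergence and the equality $EZ(t)=E\tilde Z(t)$ give the result for $f(x)=(x-a)^+$. On $[0,\infty)$, every non-decreasing convex function is a constant plus a non-negative mixture of these functions. ■

# 5 Queues Driven by Locally GMSI Processes

Let $X^{(i)}\in\mathcal L(\theta_i,\tau_i,\Delta_i)$ for $i=1,\dots,K$ be independent sources, and let $m$ be a continuous deterministic function with $m(0)=0$. Define $Q$ and $L$ by (4.1) with

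$$Z=m+\sum_{i=1}^Kk_iX^{(i)}. \tag{5.1}$$

Define $\overline Z$, $\overline Q$, and $\overline L$ in the same way from independent periodic sources $\overline X^{(i)}$. Propositions 1–3 give our main queueing result.

*Theorem 2: For all $t\ge0$, $v\ge0$, and non-decreasing convex $f$,*

$$Ef(Q(t))\le Ef(\overline Q(t))\quad\text{and}\quad Ef(L(t))\le Ef(\overline L(t)). \tag{5.2}$$

*The periodic sources are admissible, so these bounds are the best possible.*

In the rest of the paper there is one source with constant drift, so that $Z(t)=\rho t+X(t)$ with $X\in\mathcal L$. Let $D\equiv\rho\Delta+\sigma G$. Then

$$\overline Z(t)=\sqrt\theta\,B^0(t\bmod\Delta)+tD/\Delta. \tag{5.3}$$

*Corollary 1 (extremal distribution): For an integer $n\ge1$ and $q\ge0$, let $z\equiv(q-v)/n$ and $q_D\equiv q-(n-1)D^+$. Then*

$$P\big(\overline Q(n\Delta)>q\big)=P(D>z)+E\Big[e^{-2q_D(q_D-D)/(\theta\Delta)};\ D\le z\Big]. \tag{5.4}$$

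Proof of Corollary 1: Let $R\equiv D-\min_{s\le\Delta}\overline Z(s)$. The minimum of $\overline Z$ over $[0,n\Delta]$ is attained in the first period if $D\ge0$ and in the last if $D\le0$. Hence

$$\overline Q(n\Delta)=\max\big(v+nD,\ R+(n-1)D^+\big).$$

The law of the minimum of a Brownian bridge, which is (5.19) of [1] with zero initial content, gives $P(R>r\mid D)=e^{-2r(r-D)/(\theta\Delta)}$ for $r\ge D^+$. On $\{D\le z\}$ we have $q_D\ge D^+$, and (5.4) follows. ■

The exponent in (5.4) is a polynomial of degree at most two in $D$ on each half-line, so the expectation can be evaluated with error functions.

*Corollary 2 (largest mean): If $v=0$ and $t\ge\Delta$, then*

$$\max_{X\in\mathcal L}EQ(t)=EQ(\Delta)+\frac{t-\Delta}{\Delta}\,ED^+, \tag{5.5}$$

*where $EQ(\Delta)$ is the same for all $X\in\mathcal L$.*

Proof of Corollary 2: Given $D$, the process (5.3) has stationary increments with mean rate $D/\Delta$. If $D\le0$, then $\overline Q(t)=\overline Z(t)-\min_{[t-\Delta,t]}\overline Z$ has the same conditional law as $\overline Q(\Delta)$. If $D>0$, then $\overline Q(t)=\overline Q(\Delta)+\overline Z(t)-\overline Z(\Delta)$. ■

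*Corollary 3 (uniqueness): Suppose that $X\in\mathcal L$ has stationary increments and attains the first bound of (5.2) at $t=2\Delta$ for all $v$ and $f$. Then $X$ has the law of $\overline X$.*

Proof of Corollary 3: The laws of $Q(2\Delta)$ and $\overline Q(2\Delta)$ agree for all $v$. Letting $v\to\infty$ shows that $\operatorname{Var}X(2\Delta)=4\sigma^2$. The variables $A(u)\equiv X(u+\Delta)-X(u)$ have mean zero and variance $\sigma^2$, so stationarity forces $A(u+\Delta)=A(u)$ almost surely. Then

$$k\big(A(u)-A(0)\big)=X(k\Delta+u)-X(k\Delta)-X(u)$$

is bounded in $L^2$ as $k\to\infty$. Hence $A(u)=A(0)$, and $X$ satisfies (2.2). ■

We now turn to the best case.

*Theorem 3: Let $\tau=0$, $\rho\le0$, and $v=0$, and let $\underline Q$ be the queue driven by $\rho t+\underline X(t)$. For every Gaussian $X\in\mathcal L$, every $t\ge0$, and every non-decreasing convex $f$,*

$$Ef(Q(t))\ge Ef(\underline Q(t)). \tag{5.6}$$

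*If $\rho=0$ and $t\ge2\Delta$, then for $q>0$,*

$$P\big(\underline Q(t)>q\big)=\sum_{j=1,3,5,\dots}\frac{8}{j(4-j^2)}\,\Phi^c\Big(\frac{jq}{\sqrt{\theta\Delta}}\Big)\quad\text{and}\quad E\underline Q(t)=\frac{\pi^2}{8}\sqrt{\frac{2\theta\Delta}{\pi}}. \tag{5.7}$$

Proof of Theorem 3:

For $t\le2\Delta$, (5.6) follows from Propositions 1–3. For $t>2\Delta$, we have $Q(t)\ge Z(t)-\min_{[t-2\Delta,t]}Z$. The right-hand side is the queue length at time $2\Delta$ for a shifted input, which is again a Gaussian member of $\mathcal L$. For the input $\underline X$ the two sides are equal, since then $Z(s+2\Delta)\le Z(s)$. By stationarity of increments, $\underline Q(t)$ has the law of $\underline Q(2\Delta)$, and (5.6) follows.

For (5.7), scale so that $\theta=\Delta=1$. The variable $\underline Q(2)=-\min_{[0,2]}\underline X$ has the law of $\max_{[0,2]}\underline X$, so

$$P\big(\underline Q(2)\le q\big)=P\big(B(1)-q\le B(s)\le q\text{ for all } s\le1\big).$$

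Condition on $B(1)=x<q$. The strip then has width $y=2q-x>q$. By the method of images, the time-one density at $x$ of Brownian motion killed outside that strip is

$$\sum_{k\in\mathbb Z}\big[\phi(x+2ky)-\phi(2q-x+2ky)\big]=\sum_{j=1,3,\dots}\big[\phi(jy-2q)-2\phi(jy)+\phi(jy+2q)\big].$$

Integration over $y>q$ gives

$$P\big(\underline Q(2)\le q\big)=\sum_{j=1,3,\dots}\frac1j\big[\Phi^c((j-2)q)-2\Phi^c(jq)+\Phi^c((j+2)q)\big].$$

Collecting terms and using $\Phi^c(-q)=1-\Phi^c(q)$ proves the first formula. Integration over $q$ then gives the mean

$$\frac{2}{\sqrt{2\pi}}\sum_{j=1,3,\dots}\Big(\frac1{j^2}-\frac1{j^2-4}\Big).$$

The first series sums to $\pi^2/8$, and the second telescopes to zero. ■

When $\tau=\rho=0$ and $v=0$, we have $EQ(\Delta)=\sqrt{2\theta\Delta/\pi}=2ED^+$. Thus (5.5)–(5.7) prove (1.1). At $t=2\Delta$, the bounds are $\pi^2/8$ and $3/2$, while Brownian motion gives $\sqrt2$.

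# 6 Long-Run Loss and Overflow

Suppose first that the buffer has finite capacity $C>0$. Its content is $v+Z(t)+L(t)-U(t)\in[0,C]$, where $L$ increases only when the buffer is empty and the cumulative loss $U$ increases only when it is full [19]. Let $\overline U$ denote the loss for the input $\overline Z$ with $v=C$. Let $p_t(x,y)$ denote the transition density of Brownian motion with drift $\rho$ and variance parameter $\theta$, reflected at $0$ and $C$.

*Theorem 4: For every $X\in\mathcal L$, $0\le v\le C$, and $t\ge0$, we have $EU(t)\le E\overline U(t)$. If $\tau=0$, then*

$$E\overline U(t)=E\overline U(\Delta)+\frac\theta2\,p_\Delta(C,C)\,(t-\Delta)\quad\text{for } t\ge\Delta. \tag{6.1}$$

Proof of Theorem 4:

When $v=C$, the loss has the familiar truncated-variation form

$$U(t)=\sup\Big\{Z(t_0)+\sum_{i=1}^r\big(Z(t_i)-Z(u_i)-C\big)\Big\}, \tag{6.2}$$

with the supremum over $r\ge0$ and $0\le t_0\le u_1\le t_1\le\dots\le t_r\le t$. Indeed, each term is at most the loss over its interval. Equality results from taking $t_i$ to be the last full time before each emptying or before $t$, and $u_i$ to be the last empty time before each filling. The same decomposition shows that the loss for $v<C$ is at most (6.2). We may therefore assume that $v=C$.

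Let $\delta=\Delta/n$, $s_k=Z(k\delta)$, and $x_k=s_k-s_{k-1}$. Define a discrete queue and its losses by

$$q_0=C,\qquad q_k=\min\big(C,(q_{k-1}+x_k)^+\big),\qquad \ell_k=(q_{k-1}+x_k-C)^+.$$

Its cumulative loss is given by (6.2) restricted to grid times. This increases to $U(t)$ as $n\to\infty$ through powers of two.

For $k\ge n$, consider the queue that is refilled to $C$ at step $k-n$. Denote its contents by $\hat q_i$ and its loss at step $k$ by $\hat\ell_k$. Then $\hat q_i\ge q_i$ and $\hat\ell_k\ge\ell_k$, and $\hat\ell_k$ depends on only one window.

We claim that $\hat\ell_k=\ell_k$ for the periodic input. Otherwise $\hat\ell_k>0$, and $\hat q_i>q_i\ge0$ for $k-n\le i<k$. The lower barrier has then not acted on the refilled queue, so

$$\hat q_{k-1}=C+s_{k-1}-\max_{k-n\le i<k}s_i.$$

Now $\hat\ell_k>0$ implies $D=s_k-s_{k-n}>0$. By periodicity, the displayed maximum equals $\max_{0\le i<k}s_i$. Removing the lower barrier can only reduce the content, so $q_{k-1}\ge C+s_{k-1}-\max_{0\le i<k}s_i=\hat q_{k-1}$, a contradiction.

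The expectations of $\hat\ell_k$ for $k\ge n$ and of $\ell_k$ for $k<n$ are the same throughout $\mathcal L$. Summation and monotone convergence prove the inequality.

Now let $\tau=0$. For the periodic input, each step $k\ge n$ has the mean loss that Brownian input produces at step $n$. For Brownian input, refilling at step one shows that $E\ell_k$ is non-increasing in $k$. The linearly interpolated mean cumulative losses are thus concave. They converge to the Brownian mean loss, which equals $\frac\theta2\int_0^tp_s(C,C)\,ds$ by the local-time representation of the regulator. Slopes of converging concave functions converge wherever the limit is differentiable. Hence $E\ell_n/\delta\to\frac\theta2p_\Delta(C,C)$, which gives (6.1). ■

For example, when $\tau=\rho=0$, the largest possible long-run mean loss rate is

$$\frac{\theta}{2C}\sum_{k\in\mathbb Z}e^{-\pi^2k^2\theta\Delta/(2C^2)}.$$

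The term $k=0$ is the rate that the Brownian model predicts.

We return to the infinite buffer, with $v=0$. If $X$ has stationary increments, then $P(Q(t)>q)$ is non-decreasing in $t$, and we denote its limit by $\pi_X(q)$. If the increments are also ergodic and $\rho<0$, this is the tail of a proper steady-state distribution; see Loynes [20]. When $\sigma=0$, there is only one admissible law, and the queue is Hajek's. The next theorem treats all other windows.

*Theorem 5: Let $\rho<0$ and $\sigma>0$. Let $\beta$ be the unique solution of*

$$\frac{\phi(\beta)}{\Phi^c(\beta)}=\frac{|\rho|\Delta}{\sigma}, \tag{6.3}$$

*and put $a\equiv|\rho|\Delta-\sigma\beta$ and $M\equiv-\min_{s\le\Delta}Z(s)$. Then $a>0$, and for every $q\ge0$,*

$$\Phi^c(\beta)\le\sup_X\pi_X(q)\le\Phi^c(\beta)+\frac{E(M-q)^+}{a}, \tag{6.4}$$

*where the supremum is over $X\in\mathcal L$ with stationary increments. The first inequality remains true if the increments are required to be ergodic. The last term is $O(e^{-cq^2})$ for some $c>0$.*

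Proof of Theorem 5:

The left-hand side of (6.3) is $E[G\mid G>\beta]$. It exceeds $\beta$ and increases from $0$ to $\infty$, so $\beta$ is well defined and $a>0$. The final assertion follows from (3.1), which shows that $M$ has a Gaussian tail bound.

We first prove the upper bound. Let $D_k$ be the increment of $Z$ over $[k\Delta,(k+1)\Delta]$, and let $M_k$ be the analogue of $M$ for that window. Then $Q((k+1)\Delta)=D_k+\max(Q(k\Delta),M_k)$. With $W_k\equiv(Q(k\Delta)-q)^+$, it follows that

$$W_{k+1}-W_k+a\,1\{Q((k+1)\Delta)>q\}\le(D_k+a)^++(M_k-q)^+.$$

By (6.3), $E(D_k+a)^+=\sigma E(G-\beta)^+=a\,\Phi^c(\beta)$. Take expectations, average over $0\le k<K$, and let $K\to\infty$. Since $W_0=0$ and $W_K\ge0$, we obtain the upper bound.

For the lower bound, we construct an input whose window increments remain above a threshold for long periods. Fix $b>\beta$. For an integer $n$, put $\delta=\Delta/n$ and $\Delta'=(n+1)\delta$, and let $\sigma'^2=\Delta'(\theta-\tau\Delta')$. Choose $n$ so large that $\sigma'^2>0$ and

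$$\sigma'E[G\mid G>b]>|\rho|\Delta'. \tag{6.5}$$

Let $\gamma$ be the joint law of the $n+1$ increments, over steps of length $\delta$, of a $(\theta,\tau)$ GMSI process on $[0,\Delta']$. It is exchangeable and has a positive density. Let $H$ be the half-space on which the coordinates sum to more than $b\sigma'$. Then $\gamma(H)=\Phi^c(b)$. By (6.5), each coordinate has mean greater than $|\rho|\delta$ under $\gamma(\cdot\mid H)$.

For $0\le\epsilon<1$, define a Markov chain $\eta_k=(\xi_k,\dots,\xi_{k+n})$ by Gibbs sampling, with $\eta_0$ drawn from $\gamma$. With probability $\epsilon$, draw $\xi_{k+n+1}$ from the conditional law under $\gamma$ of the last coordinate, given that the others are $\xi_{k+1},\dots,\xi_{k+n}$. With probability $1-\epsilon$, condition that law further on $1_H(\eta_{k+1})=1_H(\eta_k)$. Each move is a cyclic permutation followed by resampling from a conditional distribution. Both $\gamma$ and $H$ are permutation invariant, so the chain is stationary.

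A stationary Markov chain is ergodic if no two of its $(n+1)$-step transition laws are mutually singular. For $\epsilon>0$, each of those laws has a component with an everywhere positive density, so the chain is ergodic. For $\epsilon=0$, a chain started in $H$ stays there. From $\eta\in H$, its $(n+1)$-step law has positive density at every point that exceeds $\eta$ in all coordinates. Any two such orthants overlap, so this chain is ergodic under $\gamma(\cdot\mid H)$.

Let $\tilde X$ start at zero and have increment $\xi_k$ over $[k\delta,(k+1)\delta]$. Within each step, interpolate linearly and add an independent Brownian bridge with variance parameter $\theta$. By (3.1), a GMSI process is recovered from its grid increments in the same way. The increments of $\tilde X$ over each interval $[k\delta,k\delta+\Delta']$ therefore form a GMSI process. Every window of length $\Delta$ lies in such an interval, so $\tilde X\in\mathcal L$.

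Put $X(t)\equiv\tilde X(S+t)-\tilde X(S)$, where $S$ is independent and uniform on $[0,\delta]$. Then $X\in\mathcal L$ has stationary increments, which are ergodic when $\epsilon>0$. Moreover,

$$\pi_X(q)\ge P\big(Z(K\delta)>q\big)\quad\text{for every } K. \tag{6.6}$$

The variable $Z(K\delta)$ differs from $\sum_{k<K}(\xi_k+\rho\delta)$ by two partial-step increments whose laws do not depend on $K$. When $\epsilon=0$, the ergodic theorem shows that this sum tends to $+\infty$ on $\{\eta_0\in H\}$. The right-hand side of (6.6) then has lower limit at least $\Phi^c(b)$. For fixed $K$, passing from $\epsilon=0$ to $\epsilon>0$ changes it by at most $K\epsilon$. Choosing $K$ large, then $\epsilon$ small, and finally letting $b\downarrow\beta$ proves the lower bound. ■

By (5.4), the periodic input satisfies $\pi_{\overline X}(q)\to\Phi^c(|\rho|\Delta/\sigma)$ as $q\to\infty$. This limit is strictly smaller than $\Phi^c(\beta)$, because $a>0$. Theorem 5 therefore also shows that the convexity of $f$ cannot be dropped from Theorem 2.
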